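# WEISFEILER–LEMAN WITHOUT AN ORIENTATION: LOCAL ENCODINGS OF EMBEDDED GRAPHS NEED ONE MORE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the completeness of Weisfeiler–Leman (WL) tests on embedded graphs can be improved. On oriented surfaces, dimension three on vertices and dimension two on darts are known to suffice. We allow WL to use any isomorphism-invariant relations that depend on the whole abstract graph and on the embedding within a bounded radius. For cellular embeddings of simple graphs of minimum degree at least three, we prove three results. (i) On oriented surfaces, no such encoding lowers either dimension. (ii) On general closed surfaces, with no orientation supplied, the optimal dimensions are exactly four on vertices and three on darts. (iii) At dimension three on vertices, no such encoding even determines whether the surface is orientable. Each lower bound is witnessed by two embeddings of one 4-regular graph with identical face lengths, and holds up to a radius linear in the number of vertices. For triangulations given by their triangles, the exact dimension is three, both for equivalence and for orientability.

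## 1 INTRODUCTION

We study the WL dimension needed to tell apart graphs embedded on closed surfaces. De Santis et al. (2027) recently settled this question for the standard encodings of a rotation system. They show that 3-WL on the vertices and 2-WL on the darts (oriented edges) distinguish all non-equivalent embeddings on *oriented* surfaces, and they give small pairs on which the next lower dimensions fail.

Two improvements suggest themselves. The first is a better encoding. Their vertex counterexample consists of two embeddings of the cube with different face lengths, so one additional feature separates it. In fact, every fixed pair is separated by features of sufficiently large radius. The second improvement is to drop the orientation. This matters for tasks such as orientability prediction on MANTRA (Ballester et al., 2025), where no orientation can be part of the input.

We show that local features achieve neither improvement. Call an encoding *$r$-local* if each of its relations, of any arity, is determined by the abstract graph together with the embedding within distance $r$ of its arguments. We work with cellular embeddings of simple graphs of minimum degree at least three. For every $r$, we construct pairs on $O(r)$ vertices that defeat all $r$-local encodings simultaneously:

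- (i) two oriented embeddings on which 2-WL on vertices and 1-WL on darts fail;
- (ii) two embeddings on the same non-orientable surface on which 2-WL on darts fails;
- (iii) an orientable and a non-orientable embedding on which 3-WL on vertices fails.

One more dimension suffices in each case. Thus, among local encodings, an orientation is worth exactly one dimension (Table 1). The radius is optimal up to a constant factor, because a ball of radius $n$ contains an entire $n$-vertex embedding.

Table 1: The least dimension at which some $r$-local encoding makes WL complete, for any fixed $r\ge1$ and minimum degree at least three. The upper bounds in the first row are due to De Santis et al. (2027).

| Surfaces | On vertices | On darts |
|---|---|---|
| Oriented | 3 | 2 |
| Arbitrary closed, no orientation supplied | **4** | **3** |

Sections 2 and 3 cover earlier work and definitions. Section 4 introduces the embeddings behind the three lower bounds, and Section 5 states the results. The appendices contain the full proofs.

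## 2 Related work

**WL and surfaces.** For abstract graphs, the WL dimension is at most linear in the genus (Grohe & Kiefer, 2019), and it is two for planar graphs (García et al., 2026). When a rotation system is part of the input, Grohe & Verbitsky (2006) show that five variables suffice, and De Santis et al. (2027) reduce this to four. Our upper bounds adapt the latter strategy of tracing a word while keeping an anchor. Verbitsky (2007) describes planar embeddings up to reflection by configurations around vertices and edges. Our relations $C$ and $F$ below are of this kind.

**Orientability in topological deep learning.** Eitan et al. (2025) show that standard higher-order message passing cannot detect orientability, and Schmidt et al. (2026) report related failures empirically. Our lower bound concerns the global refinement of vertex triples with arbitrary local features, and it comes with a matching upper bound.

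**Parity constructions.** Hiding a parity twist from a pebble game goes back to Cai et al. (1992). Fuhlbrück et al. (2021) obtain hard graphs for 2-WL from the Fano plane and other $(n_3)$-configurations, and our dart construction uses the cyclic incidence pattern of the Fano plane. Our surfaces are twisted versions of the gluing construction of Davis & Januszkiewicz (1991), applied to a polygon. The new step is to choose the gluing so that the twist resides in the embedding alone and stays hidden from all features of linear radius.

## 3 Background

An *embedded graph* $M$ is a finite simple graph of minimum degree at least three, cellularly embedded on a closed connected surface. Two embedded graphs are *equivalent* if a homeomorphism of the surfaces induces an isomorphism of the graphs. An *oriented* embedded graph also carries an orientation, which equivalences must preserve. Its rotation relation $T(v,u,w)$ says that $w$ follows $u$ around $v$.

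**Corners.** A *corner* is a triple $(u,v,w)$ such that $u$ and $w$ are consecutive around $v$, in either direction. Let $C$ be the set of corners. Let $F(u,v,w,x)$ mean that these four vertices are consecutive on a facial walk, read in either direction. By the degree assumption, each corner $(u,v,w)$ determines a unique $w^*\ne w$ with $C(u,v,w^*)$ and a unique $x$ with $F(u,v,w,x)$. We obtain three permutations of the corners:

$$\alpha(u,v,w)=(w,v,u),\qquad \beta(u,v,w)=(u,v,w^*),\qquad \gamma(u,v,w)=(v,w,x).$$

We use two basic structures.

- The *vertex structure* is $\mathcal V(M)=\langle V,E,C,F\rangle$.
- The *dart structure* $\mathcal D(M)$ has the darts as its universe. Its three relations are reversal, the pairs $((v,u),(v,w))$ with $C(u,v,w)$, and the triples $((v,u),(v,w),(w,x))$ with $F(u,v,w,x)$.

**Local encodings.** A *vertex encoding* assigns to each embedded graph a relational structure on its vertices, over a fixed and possibly infinite vocabulary. A *dart encoding* does the same on the darts.

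**Definition 3.1.** Let $r\ge1$. An encoding is *$r$-local* if the following holds for all $M,M'$, every isomorphism $\varphi$ of their abstract graphs, every relation $R$, and every tuple $\bar a$. If $\varphi$ preserves $C$ and $F$, in both directions, on the vertices within distance $r$ of the vertices occurring in $\bar a$, then $R(\bar a)\iff R(\varphi\bar a)$. For encodings of oriented embedded graphs, the hypothesis also requires $\varphi$ to preserve $T$ on these vertices.

The structures $\mathcal V$ and $\mathcal D$ and both encodings of De Santis et al. (2027) are 1-local. An $r$-local encoding may label a tuple with the full isomorphism type of its embedded $r$-neighborhood. It may also use arbitrary invariant features of the abstract graph, however global.

**Pebble games.** We use folklore $k$-WL, including the atomic types of $(k+1)$-tuples in the aggregation, as in De Santis et al. (2027). It is *complete* for an encoding if it distinguishes all non-equivalent embedded graphs.

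In the game $\mathrm{EF}^k$, Spoiler repeatedly places or moves one of $k$ pebbles in either structure, and Duplicator places its partner in the other. In the *bijective* $k$-pebble game, Spoiler first lifts a pebble pair. Duplicator then chooses a bijection $f$ between the universes, and Spoiler places the pair on some $a$ and $f(a)$. In both games, Duplicator wins if the pebbles always define a partial isomorphism.

**Theorem 3.2** (Cai et al., 1992; Hella, 1996; Immerman, 1999)**.** *If Spoiler wins $\mathrm{EF}^{k+1}$ on two structures, then $k$-WL distinguishes them, even in its count-free form. If Duplicator wins the bijective $(k+1)$-pebble game, then $k$-WL does not distinguish them.*

## 4 The Twisted Strips

Let $H=\mathbb F_2^3$. A *mirror sequence* is a sequence $(s_i)_{i\in\mathbb Z}$ in $H$, with a specified period $\ell\ge5$, in which any three consecutive terms form a basis. Let $\chi_i$ be the nonzero linear form on $H$ that vanishes on $s_{i-1}$ and $s_i$.

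The *strip* is the graph on $\mathbb Z\times\mathbb F_2$ that joins both vertices over position $i$ to both vertices over position $i+1$. Each $p\in H$ defines an infinite path, the *track* $f_p\colon i\mapsto(i,\chi_i(p))$. For $h\in H$, the automorphism

$$\theta_h(i,y)=(i+\ell,\;y+\chi_i(h))$$

maps the track $f_p$ onto $f_{p+h}$.

**Definition 4.1.** The *twisted strip* $M_h$ is the quotient of the strip by $\theta_h$, with a disk attached along each closed walk obtained by projecting a track.

**Proposition 4.2.** *The eight complexes $M_h$ are embeddings of the same 4-regular graph on $2\ell$ vertices. Moreover:*

1. *$M_0$ has eight faces of length $\ell$. For $h\ne0$, $M_h$ has four faces of length $2\ell$.*
2. *$M_h$ is orientable if and only if some linear form $\omega$ satisfies $\omega(h)=0$ and $\omega(s_i)=1$ for all $i$. An orientation is then obtained by directing $f_p$ forward exactly when $\omega(p)=0$.*
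3. *For $h\ne0$, the number of vertices visited twice by some facial walk is $\nu(h)=2\,|\{0\le i<\ell:\chi_i(h)=0\}|$.*

**Offsets.** Fix $h,h'\in H$ and put $\eta=h+h'$. An *offset* on a union $P$ of residue classes modulo $\ell$ is a function $z\colon P\to\mathbb F_2$ satisfying

$$z_{i+\ell}=z_i+\chi_i(\eta).\tag{1}$$

This is exactly the condition for $(i,y)\mapsto(i,y+z_i)$ to intertwine $\theta_h$ and $\theta_{h'}$. An offset therefore matches the vertices of $M_h$ over $P$ bijectively with those of $M_{h'}$.

**Blocks and windows.** Our sequences consist of *blocks* $[x_j,x_{j+1})$, $j\in\mathbb Z$, each of length at least $12r$. We take $x_0=0$ and $x_{j+m}=x_j+\ell$, where $m\ge2$ is the number of blocks in a period. The *window* $I_j$ is the open interval $(x_{j-1},x_{j+1})$.

The next lemma replaces the quantification over all local encodings by a linear condition.

**Lemma 4.3.** *Suppose that at most four vertices, or at most three darts, are pebbled in $M_h$. Let $P\subseteq\mathbb Z$ consist of all positions under these vertices or under the endpoints of these darts. Suppose that their partners in $M_{h'}$ are given by an offset $z$ on $P$ such that*

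$$\text{for every }j\text{ there is }p\in H\text{ with } z_i=\chi_i(p)\text{ for all }i\in P\cap I_j.\tag{2}$$

*Then the pebbles define a partial isomorphism for every $r$-local encoding. The same holds for encodings of oriented embedded graphs if both strips are oriented by $\omega$ and each $p$ in (2) lies in $\ker\omega$.*

Both statements are proved in Appendix A.

## 5 The Dimension of Local Encodings

### 5.1 The WL on Vertices

Our main result shows that dimension three fails to determine the surface, let alone the embedding.

**Theorem 5.1.** *For every $r\ge1$, some 4-regular graph on $576r$ vertices has three embeddings that 3-WL does not distinguish under any $r$-local vertex encoding. The first is orientable, the second is non-orientable, and both have four faces of length $576r$. The third is orientable and differs in genus from the first.*

The proof (Appendix B.1) labels positions by the edges of $K_4$. Local features let Spoiler carry an offset between nearby positions with the same label. We therefore withhold each label periodically for a long stretch, which cuts its occurrences into *wires*. The wires satisfy parity constraints. When the withheld labels follow a non-backtracking walk in $K_4$, any four wires contain at most one constraint, and Duplicator can always satisfy it.

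**Proposition 5.2.** *Spoiler wins $\mathrm{EF}^5(\mathcal V(M),\mathcal V(M'))$ whenever $M$ and $M'$ are non-equivalent.*

### 5.2 The WL on Darts

A pebbled dart fixes two offsets, which describe an affine line in $H$. We use a different mirror sequence, running through all seven directions of $H$ (Appendix B.2).

**Theorem 5.3.** *For every $r\ge1$, some 4-regular graph on at most $504r+6$ vertices has two non-equivalent embeddings on the same non-orientable surface that 2-WL does not distinguish under any $r$-local dart encoding. All faces of both embeddings have the same length.*

**Proposition 5.4.** *Spoiler wins $\mathrm{EF}^4(\mathcal D(M),\mathcal D(M'))$ whenever $M$ and $M'$ are non-equivalent.*

### 5.3 The WL on Oriented Surfaces

An orientation confines Duplicator to the plane $\ker\omega$. This leaves enough room to show that no local encoding improves the dimensions of De Santis et al. (2027) (Appendix B.3).

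**Theorem 5.5.** *For every $r\ge1$, some 4-regular graph on at most $144r+8$ vertices has two non-equivalent embeddings on the same oriented surface with the following property. Under any $r$-local encoding of oriented embedded graphs, they are distinguished neither by 2-WL on vertices nor by 1-WL on darts. All faces of both embeddings have the same length.*

### 5.4 The WL on Triangulations

A *triangulation* is an embedded graph whose faces all have length three. Here $C$ lists the facial triangles and determines the rest of $\mathcal V$. The fourth dimension is then unnecessary (Appendix C).

**Theorem 5.6.** *On the vertex structures of triangulations, orientable or not, count-free 3-WL is complete, while 2-WL does not determine orientability.*

### 5.5 Summary of the Bounds

Combining Sections 5.1–5.3 with Theorem 3.2 and the oriented upper bounds of De Santis et al. (2027, Corollaries 5.2 and 5.6) gives Table 1.

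**Theorem 5.7.** *Fix $r\ge1$ and consider embedded graphs of minimum degree at least three. The least $k$ for which some $r$-local encoding makes $k$-WL complete is 4 on vertices and 3 on darts. For oriented embedded graphs, it is 3 on vertices and 2 on darts. The least $k$ for which $k$-WL on some $r$-local vertex encoding determines orientability is 4.*

In each lower bound, the witnessing pair has a single common face length and a common Euler characteristic. The bounds therefore persist if these quantities are added as features.

## 6 Conclusions and Future Work

For local encodings on vertices or darts, the known dimensions on oriented surfaces are optimal, and passing to arbitrary closed surfaces costs exactly one more.

The lower bounds do not cover a change of universe, such as passing to corners or to the orientation double cover. Nor do they cover non-invariant inputs, such as the index-dependent link directions in the MANTRA experiments of De Santis et al. (2027). The genus and the face lengths of our examples grow with $r$. We leave open the optimal dimension on a fixed surface, and the optimal dimension for features that inspect entire facial walks.

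## A RESULTS ON TWISTED STRIPS

### A.1 Proof of Proposition 4.2

We have $\ker\chi_i\cap\ker\chi_{i+1}=\langle s_i\rangle$ and $\chi_{i+2}(s_i)=1$. Hence any three consecutive forms are linearly independent. It follows that each edge between positions $i$ and $i+1$ lies on exactly two tracks, of the form $f_p$ and $f_{p+s_i}$. Likewise, each path over positions $i-1,i,i+1$ lies on exactly one track.

In the quotient, each edge thus borders two face sides, and the link of each vertex is the cycle $K_{2,2}$. So $M_h$ is a closed connected surface. For every $h$, its graph is the $\ell$-cycle with each vertex replaced by two non-adjacent twins.

1. The tracks $f_p$ and $f_{p+h}$ project to the same walk. This walk closes after one period if $h=0$, and after two periods otherwise.

2. An orientation directs the facial walks so that the two passages along each edge are opposite. This amounts to a function $\delta\colon H\to\mathbb F_2$ with $\delta(p+h)=\delta(p)$ and $\delta(p+s_i)=\delta(p)+1$ for all $p,i$. Since the $s_i$ span $H$, the function $\omega=\delta+\delta(0)$ is linear and has the stated values. Conversely, any such $\omega$ can serve as $\delta$.

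3. Over the residue of $i$, the face of $f_p$ visits the images of $(i,\chi_i(p))$ and $(i,\chi_i(p+h))$. They coincide exactly when $\chi_i(h)=0$. In that case both vertices over $i$ arise as $p$ varies. □

### A.2 Proof of Lemma 4.3

Let $N$ be the set of integers within distance $r$ of $P$. It occupies at most $\max\{4(2r+1),3(2r+2)\}\le12r<\ell$ residues. Each maximal interval $J$ of $N$ therefore has at most $12r$ elements. If $x_{j-1}<\min J\le x_j$, then $J\subseteq I_j$.

Choose one such $J$ from each class under translation by $\ell$. Extend $z$ to $J$ by $z_i=\chi_i(p)$, with $p$ from (2), and to the translates of $J$ by (1). Choose arbitrary offsets on the remaining residues. The resulting map $\varphi$ extends the pebbling. It is an isomorphism of the abstract graphs, because adjacency depends only on positions.

In either embedding, a tuple of $C$, $F$ or $T$ occupies consecutive positions. If it lies over $N$, it lifts to one of the chosen intervals. On that interval, $\varphi$ is the map $(i,y)\mapsto(i,y+\chi_i(p))$, which sends each track $f_q$ to $f_{q+p}$. It therefore preserves $C$ and $F$ in both directions. If $\omega(p)=0$, it also preserves the directions of the tracks, and hence $T$.

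All vertices within distance $r$ of the pebbles lie over $N$, so Definition 3.1 applies. □

## B PEBBLE GAME PROOFS: LOWER BOUNDS

### B.1 Proof of Theorem 5.1

**The sequence.** Let $e_1,e_2,e_3$ be a basis of $H$ and put $e_4=e_1+e_2+e_3$. Any three of these four vectors form a basis. Let $\omega$ be the linear form that equals 1 on all four. We abbreviate $e_a$ by the letter $a$.

Consider the cyclic list of triples

$$234,\quad134,\quad124,\quad123,\quad423,\quad413,\quad213,\quad214,$$

indexed modulo 8 from zero. Block $j$ repeats the $j$-th triple $4r$ times. Put $L=12r$ and $m=24$, so that $x_j=jL$ and $\ell=24L$.

Consecutive triples differ in exactly one slot. Any two or three consecutive letters occupy different slots, so even at a block boundary they are distinct letters of one of the two triples. Hence this is a mirror sequence.

Let $o_j$ be the letter omitted from block $j$. The sequence $(o_j)$ repeats

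$$1,\,2,\,3,\,4,\,1,\,2,\,4,\,3.$$

This is a non-backtracking walk in $K_4$. Its edges $\lambda_j=\{o_{j-1},o_j\}$ include all six edges of $K_4$ in any eight consecutive steps.

**Labels.** The *label* of position $i$ is the edge $ab$ with $\{s_{i-1},s_i\}=\{e_a,e_b\}$. Its form $\chi_{ab}$ is 0 on $e_a,e_b$ and 1 on the other two vectors. For a set $S$ of edges,

$$\sum_{\lambda\in S}\chi_\lambda(e_c)\equiv|S|-\deg_S(c)\pmod 2 .$$

The forms of $S$ thus sum to zero exactly when all four degrees have the parity of $|S|$. For nonempty $S$, this means that $S$ is a three-edge star or a 4-cycle.

**Wires.** The label of a position in $I_j$ omits $o_{j-1}$ or $o_j$. Therefore

$$\text{the label }\lambda_j\text{ does not occur in }I_j.\tag{3}$$

For each edge $\lambda$, cut the set of positions labeled $\lambda$ at all points $x_j$ with $\lambda_j=\lambda$. The nonempty pieces are the *wires*. Translation by $\ell$ permutes them, and two positions in one wire differ by less than $8L$. The only possible cut point in $I_j$ is $x_j$. By (3), distinct wires meeting a common window therefore have distinct labels.

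A *constraint* is a set of wires that meet a common window and whose labels form a three-edge star or a 4-cycle.

**Lemma B.1.** *A set of at most four wires contains at most one constraint.*

*Proof.* A constraint of size four is the whole set. It is then the only constraint, because a 4-cycle contains no three-edge star.

Two constraints of size three within the set share two wires, say with labels $ab$ and $ac$. In both constraints, the third wire has label $ad$, where $d$ is the remaining letter. Let their windows be $I_j$ and $I_{j'}$, with $j\le j'$.

All three labels at $a$ occur in both windows, so (3) gives $a\notin\lambda_j\cup\lambda_{j'}$. The two shared wires meet both windows, so they are not cut at any $x_k$ with $j<k<j'$. Hence

$$\lambda_k\notin\{ab,ac\}\qquad\text{for all } j\le k\le j'.$$

Suppose that $\lambda_k=ad$ for some $k$ in this range. Then $j<k<j'$. The other edge used by the walk at this visit to $a$ is $\lambda_{k-1}$ or $\lambda_{k+1}$. Since the walk does not backtrack, that edge is $ab$ or $ac$, a contradiction.

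Thus the label $ad$ is not cut anywhere in $(x_{j-1},x_{j'+1})$. The third wires coincide, and so do the constraints. □

**The invariant.** Fix any $h,h'$ and consider the bijective 4-pebble game. Let $P$ be as in Lemma 4.3, and call a wire *held* if it meets $P$. Duplicator matches the pebbled vertices by an offset $z$ with two properties:

- (a) for each held wire $W$, the offset has a constant value $z_W$ on $P\cap W$;
- (b) the values $z_W$ sum to zero on every constraint consisting of held wires.

These properties say that the values in each window respect every linear dependency among their forms. They therefore imply (2). They hold initially and survive the lifting of a pebble.

**The bijection.** Suppose that at most three pebbles are placed. Duplicator chooses an offset separately on each residue class, which together gives a bijection. It suffices to show that each choice maintains (a) and (b) if Spoiler plays in that class.

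Let $i$ represent the class, and let $W$ be its wire. If $W$ is held, Duplicator sets $z_i=z_W$ and extends by (1). No new wire becomes held, and both properties persist.

Suppose that $W$ is not held. Call a wire *near* if it shares a window with $W$. This includes $W$ itself. Any two near wires contain positions at distance less than $2L+8L+2L=12L$. Distinct translates of a wire by multiples of $\ell$ are more than $24L-8L=16L$ apart. So no two near wires are translates of each other, and at most three near wires are held.

By Lemma B.1, at most one constraint consists of $W$ and held wires. Duplicator chooses $z_i$ to satisfy it, or arbitrarily if there is none, and extends by (1). Every constraint that becomes fully held is a translate of this one. Translating by $\ell$ changes its sum by $\sum_\lambda\chi_\lambda(\eta)=0$, where $\lambda$ ranges over its labels. Thus (a) and (b) persist.

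**Conclusion.** By Lemma 4.3 and Theorem 3.2, 3-WL distinguishes none of the eight embeddings $M_h$. Now apply Proposition 4.2. The embeddings $M_{e_1+e_2}$ and $M_{e_1}$ each have four faces of length $2\ell=576r$. The first is orientable of genus $\ell-1$. The second is non-orientable, since $\omega$ is the only form equal to 1 on all $s_i$ and $\omega(e_1)=1$. Finally, $M_0$ is orientable of genus $\ell-3$. □

### B.2 Proof of Theorem 5.3

**The sequence.** Identify $H$ with $\mathbb F_8=\mathbb F_2(\xi)$, where $\xi^3=\xi+1$. Take $m=21$ blocks of length $12r$, except that block 0 may have length $12r+3$. We fix this choice at the end.

For $i$ in block $j$, let $\kappa(i)$ be the element of $\{j,j+1,j+2\}$ congruent to $i$ modulo 3, and put $s_i=\xi^{\kappa(i)}$. Then $\kappa(i+\ell)=\kappa(i)+21$, so the sequence has period $\ell$. On any three consecutive positions, $\kappa$ takes three consecutive integer values in some order. Hence this is a mirror sequence.

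**The invariant.** A dart *lies over $i$* if it joins positions $i$ and $i+1$. Choosing offsets for its endpoints is the same as choosing the affine line

$$\{p\in H:\chi_i(p)=z_i,\ \chi_{i+1}(p)=z_{i+1}\},$$

which has direction $s_i$. Equation (1) says that passing from $i$ to $i+\ell$ translates this line by $\eta$.

Call $k\in\mathbb Z$ *held* if $k=\kappa(i)$ for some $i$ over which a pebbled dart lies. For each held $k$, Duplicator keeps an affine line $A_k$ of direction $\xi^k$, such that:

- (a) $A_{k+21}=A_k+\eta$, and each pebbled dart over $i$ is matched according to $A_{\kappa(i)}$;
- (b) the held indices among any four consecutive integers have lines with a common point.

A dart with an endpoint over $I_j$ lies over a position in block $j-1$ or $j$. Its index therefore belongs to $\{j-1,j,j+1,j+2\}$. By (b), a single $p\in H$ gives the endpoint offsets of all such pebbled darts. In particular, offsets prescribed by different darts agree wherever they overlap, and (2) holds.

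**The bijection.** Suppose that at most two pebbles are placed. Duplicator treats the darts over each residue separately. For a representative $i$, put $k=\kappa(i)$. If $k$ is held, Duplicator uses $A_k$.

Otherwise, at most two indices in $[k-3,k+3]$ are held. If they fit together with $k$ into four consecutive integers, Duplicator chooses $A_k$ through a common point of their lines, or arbitrarily if there are none.

In the remaining case, the held indices are $k-a$ and $k+b$, with $1\le a,b\le3$ and $a+b\ge4$. The directions $\xi^{k-a},\xi^k,\xi^{k+b}$ are distinct and nonzero, so they are dependent only if $1+\xi^a=\xi^{a+b}$. The identities

$$1+\xi=\xi^3,\qquad 1+\xi^2=\xi^6,\qquad 1+\xi^3=\xi^8$$

show that this requires $b\equiv2,4,5\pmod 7$ for $a=1,2,3$, respectively. None of these cases is allowed, so the three directions form a basis. Consequently, some point of $A_{k-a}$ and some point of $A_{k+b}$ differ by an element of $\{0,\xi^k\}$. Duplicator takes for $A_k$ the line of direction $\xi^k$ containing both points. This gives (b), since no four consecutive integers contain both $k-a$ and $k+b$.

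In all cases, (a) defines the lines with indices in $k+21\mathbb Z$, and (b) holds for them by translation. By Lemma 4.3, Duplicator wins the bijective 3-pebble game for all $h,h'$.

**Conclusion.** Take $h=1$ and $h'=1+\xi$. The terms $1,\xi,\xi^3$ all occur in the sequence and sum to zero, so no linear form equals 1 on every $s_i$. By Proposition 4.2, both surfaces are non-orientable with Euler characteristic $4-2\ell$, and hence homeomorphic. All faces have length $2\ell$.

Lengthening block 0 by three adds positions whose forms have kernels $\langle1,\xi\rangle$, $\langle\xi,\xi^2\rangle$ and $\langle\xi^2,1\rangle$. Two of these contain $h$, and one contains $h'$. For at least one of the two permitted lengths, we therefore have $\nu(h)\ne\nu(h')$, and the embeddings are non-equivalent. They have $2\ell\le504r+6$ vertices. □

### B.3 Proof of Theorem 5.5

**The sequence.** Use the letters and the form $\omega$ from Appendix B.1, and take $m=6$. For $j\equiv0,1,2\pmod3$, block $j$ consists of $3r$ repetitions of

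$$1234,\qquad1243,\qquad1423,$$

respectively. Block 0 may have one additional repetition. Any three consecutive letters are distinct, including at the boundaries $34|12$, $43|14$ and $23|12$. Take $h=e_1+e_2$ and $h'=e_1+e_3$, and orient both strips by $\omega$.

On $H_0=\ker\omega$, opposite edges of $K_4$ give the same form. For $j\equiv0,1,2\pmod3$, let $\psi_j$ be the restriction to $H_0$ of $\chi_{14},\chi_{12},\chi_{13}$, respectively. Any two of these three forms are independent, and their sum is zero.

For $x_j<i\le x_{j+1}$, the label of $i$ is a cyclically consecutive pair in the word of block $j$, because all three words start with 1. Inspecting the words shows that $\chi_i|_{H_0}$ is $\psi_j$ or $\psi_{j+1}$. Define $\kappa(i)\in\{j,j+1\}$ accordingly. Then $\kappa(i+\ell)=\kappa(i)+6$ and $\kappa(I_j)\subseteq\{j-1,j,j+1\}$.

**Three pebbles on vertices.** Call the indices in $\kappa(P)$ *held*. Duplicator keeps values $\zeta_k$ on the held indices, with $z_i=\zeta_{\kappa(i)}$ for $i\in P$ and $\zeta_{k+6}=\zeta_k+\psi_k(\eta)$. Whenever three consecutive indices are held, their values must sum to zero. This implies (2) with $p\in H_0$.

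Suppose that at most two pebbles are placed. For each residue representative $i$, put $k=\kappa(i)$. If $k$ is held, Duplicator uses $\zeta_k$. Otherwise, at most two indices in $[k-2,k+2]$ are held, so $k$ completes at most one consecutive triple. Duplicator chooses $\zeta_k$ to make its sum zero, or arbitrarily if there is no such triple. The translated triples also sum to zero, because $\psi_0+\psi_1+\psi_2=0$. By Lemma 4.3, Duplicator wins.

**Two pebbles on darts.** Suppose that the remaining pebble lies over $i_0$ and has endpoint offsets given by $p\in H_0$. If there is none, choose $i_0$ and $p\in H_0$ arbitrarily. Duplicator uses the same $p$ for the darts over each $i\in(i_0-\ell/2,\,i_0+\ell/2]$. Darts with endpoints in a common window lie over positions less than $24r+4<\ell/2$ apart. So in every window the pebbled darts use a common point $p+k\eta\in H_0$, and Lemma 4.3 applies again.

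**Conclusion.** Both embeddings have genus $\ell-1$ and four faces of length $2\ell$. An additional repetition in block 0 adds the labels $12,23,34,41$. Two of their forms vanish on $h$, and none vanishes on $h'$. For at least one of the two permitted lengths, $\nu(h)\ne\nu(h')$, and the embeddings are non-equivalent. They have $2\ell\le144r+8$ vertices. □

## C PEBBLE GAME PROOFS: UPPER BOUNDS AND TRIANGULATIONS

For a word $g$ over $\{\alpha,\beta,\gamma\}$ and a corner $t$, let $t^g$ be the corner obtained by applying the letters of $g$ in order. The following is the analog for corners of Lemma 5.4 of De Santis et al. (2027).

**Lemma C.1.** *Let $t$ and $t'$ be corners of $M$ and $M'$. If $t^g=t\iff(t')^g=t'$ for every word $g$, then $M$ and $M'$ are equivalent.*

*Proof.* Since the graphs are connected, the three permutations act transitively on the corners. Their inverses are positive powers, with a common exponent for both embeddings. By hypothesis, $t^g\mapsto(t')^g$ is therefore a well-defined bijection that commutes with $\alpha,\beta,\gamma$.

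The orbits of $\langle\alpha,\beta\rangle$ are the sets of corners with a given middle vertex, so this bijection induces a bijection $\varphi$ of the vertices. The entries of a corner $c$ are the middle vertices of $\gamma^{-1}(c)$, $c$ and $\gamma(c)$. Hence the bijection of corners is $\varphi$ applied entrywise. Thus $\varphi$ preserves edges and facial walks, and extending it over the faces gives a homeomorphism. □

### C.1 Proofs of Propositions 5.2 and 5.4

**Vertices.** Spoiler pebbles a corner $t$, and Duplicator must answer with a corner $t'$. By Lemma C.1, after possibly exchanging the structures, some word $g$ satisfies $t^g=t$ and $(t')^g\ne t'$. Choose a coordinate in which $(t')^g$ and $t'$ differ. Spoiler places a fourth pebble, the *anchor*, on this coordinate of $t$, and Duplicator must do the same on $t'$.

Spoiler now traces $g$ with the three corner pebbles and one spare. Let $(u,v,w)$ be the current corner.

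- For $\alpha$, the pebbles on $u$ and $w$ exchange roles.
- For $\beta$, Spoiler places the spare on $w^*$. The relation $C$ and the inequality $w^*\ne w$ force the answer.
- For $\gamma$, Spoiler places the spare on the next vertex $x$ of the facial walk. The relation $F$ forces the answer.

In the last two cases, the pebble that leaves the corner becomes the spare. At the end, the anchor coincides with the chosen coordinate of the current corner in exactly one structure. Spoiler wins with five pebbles.

**Darts.** Represent $(u,v,w)$ by the darts $(v,u)$ and $(v,w)$. Choose $t,t',g$ as above, and place the anchor on one of the two dart coordinates in which $(t')^g$ and $t'$ differ. For $\alpha$, the two corner pebbles exchange roles. For $\beta$, Spoiler places the spare on $(v,w^*)$. For $\gamma$, Spoiler places the spare on $(w,x)$ and then moves the pebble from $(v,u)$ to $(w,v)$. Equality and the relations of $\mathcal D$ force all answers. Spoiler wins with two corner pebbles, one spare and one anchor. □

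### C.2 Proof of Theorem 5.6

**Completeness of 3-WL.** For 4-tuples of vertices, write $\bar a\sim\bar b$ if Duplicator wins $\mathrm{EF}^4$ from this position. This is an equivalence relation, since it means that the tuples satisfy the same four-variable formulas.

Suppose that $(t,y)\sim(t',y')$, where $t$ and $t'$ are corners of triangulations. We claim that $(t^g,y)\sim((t')^g,y')$ for every word $g$. It suffices to treat single letters. The letters $\alpha$ and $\gamma$ only permute the entries of a triangle.

For $\beta$, let Spoiler move the third pebble so that $t$ becomes $t^\beta$. A winning answer produces $(t')^\beta$ or $t'$. So either the claim holds, or $(t^\beta,y)\sim(t',y')$. Moving in the other structure shows that either the claim holds, or $(t,y)\sim((t')^\beta,y')$. If the second alternative occurs both times, then

$$(t^\beta,y)\sim(t',y')\sim(t,y)\sim((t')^\beta,y'),$$

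and the claim holds in this case too.

Now suppose that Duplicator wins $\mathrm{EF}^4$ from the empty position. Let $t'$ be a winning answer to a corner $t$. Then $(t,t_k)\sim(t',t'_k)$ for $k=1,2,3$. By the claim, $(t^g)_k=t_k$ if and only if $((t')^g)_k=t'_k$. Lemma C.1 shows that the triangulations are equivalent, and Theorem 3.2 gives completeness.

**Failure of 2-WL.** For every positive multiple $n$ of 12, the graph $K_n$ triangulates both an orientable and a non-orientable closed surface (Ringel, 1974). Consider the bijective 3-pebble game on these two vertex structures.

In each structure, any two distinct vertices are completed to a facial triangle by exactly two vertices. Duplicator chooses a bijection that extends the pebbling. If two distinct vertices are pebbled, the bijection is also chosen to match their two completing vertices with those in the other structure. This preserves equality, $E$ and $C$ on the pebbles. It also preserves $F$, because in a triangulation $F(u,v,w,x)$ holds exactly when $C(u,v,w)$ and $x=u$. Duplicator wins, so 2-WL does not determine orientability. □
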